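\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Regret}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotically Optimal Thompson Sampling with Side-Information in Convex Channel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that learns which channel to use can often measure a quantity, such as interference, that is correlated with its rate and has a known mean. Hanawal and Darak used such side-information in an upper confidence bound algorithm for Gaussian channels. They left open how to use it in Thompson sampling and how to obtain finite-time guarantees for other distributions. We give a nonparametric Thompson sampling rule in which side-information rescales random Dirichlet weights. Suppose that the knowledge about each channel consists of finitely many convex moment constraints, which exclude no single observation and bound a reward moment of order above one. Then the rule attains the Burnetas--Katehakis constant with an $O(\log\log T)$ remainder. With a slowly growing number of constraints, it attains the constant for every convex, weakly compact class of joint laws with uniformly integrable rewards. Both statements concern the suboptimal arms that the model allows to beat the best mean. For bounded observations with known side-information mean, a variant with a vanishing bonus keeps this optimality and has gap-dependent and gap-free bounds at every horizon, in which $(1-\rho^2)\sigma^2$ replaces the reward variance $\sigma^2$. In contrast, applying the usual linear control variate to the Dirichlet weights can be worse than ignoring the side-information by an arbitrarily large factor. The main tool is a two-sided estimate of the sampling probabilities, valid for every sample, which follows from volume inequalities for convex bodies.
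\end{abstract}

\section{Introduction}

The throughput of a wireless link is driven by interference, fading and noise. All three are random, but some of them can be measured in each slot, and their long-run statistics may be known from network planning. Hanawal and Darak \cite{HD} call such a measurement \emph{side-information} and use it as a control variate in a Multi-Armed Bandit (MAB) algorithm for channel selection. When rate and side-information are jointly Gaussian with correlation $\rho$, their Upper Confidence Bound (UCB) algorithm has a regret bound in which the variance of the rate is multiplied by $1-\rho^2$.

Their paper leaves three questions. Rates are seldom Gaussian, and their algorithm for general distributions has no finite-time guarantee. The mean of the side-information may be known only approximately. Finally, Thompson sampling is absent from their comparisons, because it was not clear how it should use side-information. We address the three questions with one sampling rule.

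For rewards in $[0,1]$, nonparametric Thompson sampling \cite{RH} averages the past rewards and one fictitious reward with random Dirichlet weights. The obvious way to add side-information is to apply the linear control variate correction to this weighted sample. We show that this can be very harmful. Regret is governed by draws of probability about $1/T$, and on such draws a regression line can extrapolate wildly. Our rule corrects the \emph{weights} instead. It divides them by a nonnegative function whose mean is known to be at most one, and then completes them to the most favorable law that agrees with what is known. As in \cite{RH}, the result is a randomized index and is not claimed to be an exact posterior sample.

The construction needs only that the knowledge about a channel is a convex set of joint laws. The contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:alg} we define Thompson Sampling with Side-Information (TSwSI) for classes given by $d$ moment constraints that exclude no single observation. For every sample of size $n$, the tail of its index equals the empirical likelihood ratio up to the factor $\binom{n+d+2}{n}$ (Proposition~\ref{prop:tail}).
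\item If the classes bound a reward moment of order above one, TSwSI plays a suboptimal arm at most $\log T/\kappa_i+O(\log\log T)$ times in expectation, where $\kappa_i$ is the constant of the lower bound (Theorem~\ref{thm:main}). This covers exact means, approximate means and heavy tails. Here and below, optimality is asserted for arms whose class contains a mean above the best one.
\item In Section~\ref{sec:gen} the same constant is attained for every convex, weakly compact class with uniformly integrable rewards (Theorem~\ref{thm:gen}). One example is a bounded rate whose conditional mean decreases in an interference level of known law.
\item In Section~\ref{sec:app} we treat bounded observations with known means. A variant of TSwSI remains asymptotically optimal and has finite-time bounds with the factor $1-\rho_i^2$ (Theorem~\ref{thm:finite}). We also prove the failure of the linear correction (Proposition~\ref{prop:lin}).
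\end{itemize}

\subsection{Related Work}

Bandits with control variates are studied in \cite{VH,HD}, using the normal theory of \cite{Nelson}, and in \cite{VHR} when the control variate is observed intermittently. Ji et al.\ \cite{Ji} estimate its mean from offline data and obtain the optimal constant for jointly Gaussian arms when there are enough such data. They treat non-Gaussian rewards in a batched model. These algorithms are of UCB type.

The lower bound that we match is due to Burnetas and Katehakis \cite{BK}. Deterministic policies attain it for semi-bounded rewards \cite{HT} and under a moment bound \cite{AJK}. We borrow from these works the dual form of the constant, and from \cite{AJK} the use of mixtures of Cover's type \cite{Cover}. Ramdas \cite{Ramdas} characterizes the reward classes on which some policy attains the bound, using a policy built from sequential tests. What is new here is therefore not the constant, but that a Thompson sampling rule attains it in this generality.

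Optimality of Thompson sampling has been established model by model, for instance for Bernoulli rewards \cite{KKM,AG} and for bounded rewards \cite{RH}. The closest work is that of Baudry, Suzuki and Honda \cite{BSH}. They extend the sampler of \cite{RH} to one moment inequality on the reward, within a modified selection rule that compares samples with the best empirical mean. The optimistic use of one leftover Dirichlet weight comes from \cite{RH,BSH}. Wang \cite{Wang} handles constraints across arms by profile likelihood and analyzes the Gaussian likelihood. A bonus added to a Gaussian Thompson sample is studied in \cite{YZ}. We know of no earlier optimal Thompson sampling rule for control variates or for general convex classes.

Our sampler is related to the Bayesian bootstrap \cite{Rubin}, the weighted likelihood bootstrap \cite{NR}, its constrained version \cite{RX}, and empirical likelihood \cite{Owen}. Normal approximations for these methods do not control regret. We need the probabilities of very rare draws, on all samples.

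\section{Problem Setup}
\label{sec:setup}

There are $K$ channels, or arms. Each play of arm $i$ returns a pair $Z=(X,W)$ with law $P_i$, independently of the past. Here $X\in\R$ is the reward and the vector $W$ is the side-information. We write $z=(x,w)$, $Qf=\int f\,dQ$ and $\mu(Q)=Qx$. Let $\mu_i=\mu(P_i)$, $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. If arm $i$ is played $N_i(T)$ times in $T$ rounds, the regret is
\[
\Regret_T=\sum_{i=1}^K\Delta_i\,\E[N_i(T)].
\]

The learner knows a convex class $\cC_i$ that contains $P_i$. We drop the subscript when discussing one arm. A \emph{moment class of order $d\ge0$} on a Borel set $\cZ$ is a class
\[
\cC=\{Q \text{ a law on }\cZ:\ x,\phi\in L^1(Q),\ Q\phi\in\Omega\},
\]
with $\phi:\cZ\to\R^d$ Borel and $\Omega\subset\R^d$ convex, that satisfies two conditions.
\begin{itemize}
\item[(A1)] Every point of $\cZ$ is an atom of some law in $\cC$.
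\item[(A2)] The reward is uniformly integrable: $\sup_{Q\in\cC}Q(|x|-A)_+\to0$ as $A\to\infty$.
\end{itemize}
The following are examples.
\begin{itemize}
\item \emph{Known mean.} Take $\cZ=[0,1]\times\mathcal W$ with $\mathcal W\subset\R^d$ bounded, $\phi=w$ and $\Omega=\{\omega\}$, where $\omega$ is interior to the convex hull of $\mathcal W$.
\item \emph{Approximate mean.} In the first example, let $\Omega$ be any convex set that contains $\omega$.
\item \emph{Heavy tails.} Let $\cZ$ be the whole space, $\phi=(w,|x|^r+|w|^r)$ and $\Omega=\{\omega\}\times[0,A]$, with $r>1$ and $A>|\omega|^r$.
\end{itemize}

Let $\bar\mu_i=\sup_{Q\in\cC_i}\mu(Q)$. We call arm $i$ a \emph{contender} if $\mu_i<\mu^\star<\bar\mu_i$. In the first two examples every suboptimal arm is a contender unless $\mu^\star=1$. For a contender, set
\[
\kappa_i=\inf\{\KL(P_i,Q):Q\in\cC_i,\ \mu(Q)\ge\mu^\star\}.
\]
This number is positive by (A2) and Pinsker's inequality. Mixing with a law of mean above $\mu^\star$ shows that it is finite, and that it does not change if we require $\mu(Q)>\mu^\star$. Any policy whose regret is $o(T^a)$ for all $a>0$ on all instances satisfies \cite{BK,GMS}
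\begin{equation}
\label{eq:lb}
\liminf_{T\to\infty}\frac{\E[N_i(T)]}{\log T}\ge\frac1{\kappa_i}.
\end{equation}
The usual proof applies to pairs $(X,W)$. Replace $P_i$ by $Q\in\cC_i$ with $\mu(Q)>\mu^\star$, and let $\E'$ be the new expectation. With $\mathrm{kl}$ the Bernoulli divergence, data processing gives $\E[N_i(T)]\KL(P_i,Q)\ge\mathrm{kl}(\E[N_i(T)]/T,\E'[N_i(T)]/T)\ge(1-o(1))\log T$.

\section{Algorithm for Moment Classes}
\label{sec:alg}

Fix a moment class $\cC$ of order $d$ and a sample $z_1,\dots,z_n\in\cZ$, with repetitions allowed. Let $\Sigma_n=\{q\in\R_+^n:\sum_jq_j\le1\}$. Define
\[
S=\text{closure of }\Big\{(q,\mu(Q)):\ q\in\R^n_+,\ Q\in\cC,\ Q\ge\sum_{j=1}^nq_j\delta_{z_j}\Big\}.
\]
Thus $S$ records which weights on the sample can be completed to a law in $\cC$, and with which mean. It is compact and convex. Let $B\subset\Sigma_n$ be its projection on the $q$-coordinates. Let $B_{\ge m}$ and $B_{\le m}$ be the projections of the parts of $S$ where the mean is at least $m$ and at most $m$. These sets are compact, convex and closed under decreasing the coordinates in $\R_+^n$. By (A1), $B$ has nonempty interior, and so does $B_{\ge m}$ for $m<\bar\mu$. For $A\subset\R^n_+$ put
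\[
A^\#=\{g\in\R_+^n:\langle g,q\rangle\le1\text{ for all }q\in A\},\qquad G=B^\#.
\]
The set $G$ is compact and convex. Its elements are multiplicative control variates. For a known mean, it contains the vector $g_j=1+\gamma^\top(w_j-\omega)$ whenever $1+\gamma^\top(w-\omega)\ge0$ on $\mathcal W$.

Draw $D$ uniformly from $\Sigma_n$, that is, as $n$ of the $n+1$ coordinates of a flat Dirichlet vector. The index is
\begin{equation}
\label{eq:index}
\theta(D)=\max\{m:\ (q,m)\in S,\ g\in G,\ g_jq_j\ge D_j\text{ for all }j\}.
\end{equation}
For $n=0$ we set $\theta=\bar\mu$. The program \eqref{eq:index} is convex, and it is always feasible. Indeed, if $D$ has positive entries and $q$ maximizes $\sum_jD_j\log q_j$ over $B$, the first-order condition gives $(D_j/q_j)_j\in G$. The other $D$ follow by compactness. This is Lozanovskii's factorization \cite{Loz}.

For rewards in $[0,1]$ and $d=0$, the index is $\sum_jD_jx_j+(1-\sum_jD_j)$, which is the index of \cite{RH}. With a known mean the factor $g$ is essential. The weighted mean of $W$ typically misses $\omega$ by order $n^{-1/2}$, and a leftover weight of order $1/n$ cannot repair that.

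To describe the law of $\theta$, put
\[
v(A)=n!\,\vol(A),\qquad L(A)=\max_{q\in A}\prod_{j=1}^n(nq_j),\qquad c_n=\binom{n+d+2}{n},
\]
with $L(\emptyset)=0$. On subsets of $\Sigma_n$, $v$ is the law of $D$ and $L$ is the empirical likelihood. Write $G\cdot A$ for the set of coordinatewise products. By \eqref{eq:index},
\begin{equation}
\label{eq:level}
\{\theta\ge m\}=G\cdot B_{\ge m},\qquad\{\theta\le m\}\subset G\cdot B_{\le m}.
\end{equation}
The next two propositions hold for every sample. They are proved in Appendix~\ref{app:vol}.

\begin{prop}
\label{prop:vol}
Let $m<\bar\mu$ and $\cC_m=\{Q\in\cC:\mu(Q)\ge m\}$. There is a probability measure $\pi_m$ on functions $h\ge0$ with $\sup_{Q\in\cC_m}Qh\le1$, not depending on the sample, such that
\[
\frac1{L(B_{\ge m})}\le\frac1{v(B_{\ge m})}\le c_n\int\prod_{j=1}^nh(z_j)\,\pi_m(dh)\le\frac{c_n}{L(B_{\ge m})}.
\]
In particular, $\E[1/v(B_{\ge m})]\le c_n$ for an i.i.d.\ sample from any law in $\cC_m$. Taking $m$ below all the means gives the same statements for $B$ and $\cC$.
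\end{prop}

\begin{prop}
\label{prop:tail}
Let $p_n(m)=v(\{\theta\ge m\})$ be the probability, given the sample, that the index is at least $m$.
\begin{itemize}
\item[(a)] If $A\subset B$ is compact and $a\in A^\#$, then $v(G\cdot A)\,v(B)\prod_ja_j\le1$. If $A$ is also convex, then $v(G\cdot A)\le c_nL(A)/L(B)$.
\item[(b)] For $m<\bar\mu$ we have $p_n(m)\ge v(B_{\ge m})$ and
\[
\frac1{c_n}\,\frac{L(B_{\ge m})}{L(B)}\le p_n(m)\le c_n\,\frac{L(B_{\ge m})}{L(B)}.
\]
\item[(c)] The function $m\mapsto p_n(m)$ is log-concave.
\end{itemize}
\end{prop}

Part (a) keeps a poor arm from being tried too often. Parts (b) and (c) ensure that the best arm recovers from an unlucky start. Nothing is assumed about the sample covariance, and the known mean need not lie in the convex hull of the sample.

\subsection{Algorithm: TSwSI}

The algorithm draws one index for each arm and plays the largest, breaking ties by a fixed rule. It does not use the horizon, and it has no tuning parameter and no forced exploration.

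\begin{algorithm}[!ht]
\renewcommand{\thealgorithm}{TSwSI}
\floatname{algorithm}{}
\caption{Thompson Sampling with Side-Information}
\begin{algorithmic}[1]
\STATE \textbf{Input:} classes $\cC_1,\dots,\cC_K$
\FOR{$t=1,2,\dots$}
\STATE For each arm $i$, draw $D$ uniformly from $\Sigma_{N_i(t-1)}$, independently
\STATE Compute $\theta_{t,i}$ from \eqref{eq:index}, using $\cC_i$ and the observations of arm $i$
\STATE Play $I_t\in\arg\max_i\theta_{t,i}$ and store the reward and side-information
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of TSwSI}

The main result matches \eqref{eq:lb}. It is proved in Appendix~\ref{app:main}.

\begin{thm}
\label{thm:main}
Suppose that each $\cC_i$ is a moment class with $\sup_{Q\in\cC_i}Q|x|^r<\infty$ for some $r>1$. Under TSwSI, every contender $i$ satisfies
\[
\E[N_i(T)]\le\frac{\log T}{\kappa_i}+O(\log\log T).
\]
\end{thm}

The constant in the remainder depends on the instance and the classes, and the proof does not make it small. Section~\ref{sec:app} gives bounds with explicit dependence on the instance.

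\begin{rem}
The same proof shows that a suboptimal arm has $\E[N_i(T)]=O(1)$ if $\bar\mu_i<\mu^\star$, and $\E[N_i(T)]=O(\log T)$ if $\bar\mu_i=\mu^\star$. We do not claim optimality in the second case.
\end{rem}

\begin{rem}
Together with \eqref{eq:lb}, the theorem gives the first-order cost of knowing the mean only approximately. It is the increase of $\sum_i\Delta_i/\kappa_i$ when $\{\omega_i\}$ is enlarged to $\Omega_i$.
\end{rem}

\section{General Convex Classes}
\label{sec:gen}

Some knowledge needs infinitely many constraints. For instance, let $X\in[0,1]$ and suppose that the whole law of a scalar interference level $W$ is known. We may know in addition that $\E[X\mid W=w]$ is nonincreasing in $w$. Both classes are convex and weakly compact. For such classes we impose the constraints gradually.

Let $\cZ$ be closed, and let $\cC$ be any convex, weakly compact class on $\cZ$ that satisfies (A2). Condition (A1) is not needed. By tightness and (A2), there are radii $r_l\uparrow\infty$ with $Q[(1+|x|)\one\{|z|>r_l\}]\le2^{-l}$ on $\cC$. Put
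\[
\phi_1(z)=(1+|x|)\sum_{l\ge1}\one\{|z|>r_l\},\qquad a_1=1.
\]
The weak topology has a countable base. Hence the separation theorem gives bounded continuous $\phi_2,\phi_3,\dots$ and numbers $a_2,a_3,\dots$ with $\cC=\{Q:Q\phi_l\le a_l\text{ for all }l\ge2\}$. Define
\[
\cC^{(d)}=\{Q:\ Q\phi_l\le a_l+1/d\text{ for }l=1,\dots,d\}.
\]
These classes decrease with $d$ and contain $\cC$. On $\cC^{(1)}$ we have $Q[(1+|x|)\one\{|z|>r_l\}]\le2/l$, so $\cC^{(1)}$ is tight and satisfies (A2). The slack $1/d$ allows a small atom to be mixed in at any point, which gives (A1). Thus $\cC^{(d)}$ is a moment class of order $d$.

\begin{thm}
\label{thm:gen}
Suppose that each $\cC_i$ is a convex, weakly compact class on a closed set and satisfies (A2). Run TSwSI with the class $\cC_i^{(d_n)}$ whenever arm $i$ has $n$ observations, where $d_n=\lceil\sqrt{n+1}\,\rceil$. Then every contender $i$ satisfies
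\[
\limsup_{T\to\infty}\frac{\E[N_i(T)]}{\log T}\le\frac1{\kappa_i},
\]
where $\kappa_i$ is computed for $\cC_i$ itself.
\end{thm}

The proof is in Appendix~\ref{app:gen}. The theorem also applies when there is no side-information, as a result about convex classes of reward laws.

\section{Application to Channels with Known Mean Interference}
\label{sec:app}

We now take the known-mean classes of Section~\ref{sec:setup}. Rates lie in $[0,1]$, and arm $i$ has $d$ bounded measurements with known mean $\omega_i$. This is the model of \cite{HD} with boundedness in place of normality.

\subsection{Computing the Index}

Let $d=1$ and $\mathcal W=[0,1]$. The proof of Lemma~\ref{lem:dual}(iii), run without the function $x$, shows that each $g\in G$ is dominated by a vector $(1+\gamma(w_j-\omega))_j$ with $-1/(1-\omega)\le\gamma\le1/\omega$. The leftover mass is best placed at reward $1$. With $q_j(\gamma)=D_j/(1+\gamma(w_j-\omega))$, we obtain
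\[
\theta(D)=1-\min_\gamma\Big\{\sum_jq_j(\gamma)(1-x_j):\ \sum_jq_j(\gamma)w_j\le\omega,\ \ \sum_jq_j(\gamma)(1-w_j)\le1-\omega\Big\},
\]
where $\gamma$ ranges over that interval. This is a convex problem in one variable.

\subsection{Effect of Correlation on Regret}

For a sample of size $n\ge1$, define the empirical likelihood interval
\[
J_n=\Big\{m:\ (q,m)\in S\text{ for some $q$ with }\prod_j(nq_j)\ge c_n^{-3}L(B)\Big\}.
\]
The algorithm TSwSI$^+$ uses the index $\theta(D)+|J_n|$, where $|J_n|$ is the length of the interval and $|J_0|=0$. The bonus depends only on the observations of the arm, and it does not grow with $t$.

For any $\beta_i\in\R^d$, define the residual, its variance and its range by
\[
e_i(z)=x-\mu_i-\beta_i^\top(w-\omega_i),\qquad s_i^2=P_ie_i^2,\qquad b_i=\sup_{\cZ}|e_i|.
\]
The least-squares coefficient gives $s_i^2=(1-\rho_i^2)\sigma_i^2$, where $\sigma_i^2$ is the reward variance and $\rho_i$ is the multiple correlation coefficient. The choice $\beta_i=0$ gives $s_i^2=\sigma_i^2$ and $b_i\le1$. The algorithm knows none of these quantities.

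\begin{thm}
\label{thm:finite}
There is a universal constant $C$ with the following property. For known-mean classes, all choices of $\beta_i$ and all $T\ge2$, TSwSI$^+$ satisfies
\begin{equation}
\label{eq:finite}
\E[N_i(T)]\le H_i\log T+C(d+1)H_i\log H_i,\qquad H_i=\frac{8s_i^2}{\Delta_i^2}+\frac{3b_i}{\Delta_i},
\end{equation}
for every suboptimal arm. With sums over the suboptimal arms, it also satisfies
\begin{equation}
\label{eq:free}
\Regret_T\le C\sqrt{(d+1)\,T\log T\sum_is_i^2}+C(d+1)\log T\sum_ib_i.
\end{equation}
If $\mu^\star<1$, then in addition $\limsup_T\E[N_i(T)]/\log T\le1/\kappa_i$ for every suboptimal arm.
\end{thm}

The proof is in Appendix~\ref{app:finite}.

\begin{rem}
For small gaps the gain $1-\rho_i^2$ is exact. Fix $P_i$, let $\beta_i$ be the least-squares coefficient, suppose $s_i>0$, and put $\lambda=\Delta_i/s_i^2$. For small $\Delta_i$, the law $(1+\lambda e_i)P_i$ lies in $\cC_i$ and has mean $\mu^\star$. The function $(1-\lambda e_i)/(1-\lambda\Delta_i)$ is admissible in \eqref{eq:weak}. Expanding the two resulting bounds on $\kappa_i$ gives $\kappa_i=\Delta_i^2/(2(1-\rho_i^2)\sigma_i^2)+O(\Delta_i^3)$.
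\end{rem}

\subsection{Effect of a Linear Correction}

Let $\mathcal W=[w_-,w_+]$. The direct combination of \cite{HD} and \cite{RH} is the following \emph{linear rule}. Append the fictitious observations $(1,w_-)$ and $(1,w_+)$ to the sample, and draw flat Dirichlet weights on the $n+2$ points. Use the index $\hat\mu+\hat\beta(\omega-\hat\omega)$, where the means $\hat\mu,\hat\omega$ and the least-squares slope $\hat\beta$ are computed with these weights.

\begin{prop}
\label{prop:lin}
For every $A>0$ there is a two-armed known-mean instance, with arm $2$ suboptimal, on which the linear rule has $\liminf_T\E[N_2(T)]/\log T\ge A$. On the same instance TSwSI has $\limsup_T\E[N_2(T)]/\log T\le7$, whether it uses the side-information or ignores it.
\end{prop}

The proof is in Appendix~\ref{app:lin}.

\section{Conclusions}

Thompson sampling can use side-information without first-order loss if the control variate acts on the sampling weights. Under the stated assumptions this holds for exact and approximate means, for heavy tails, and for weakly compact convex knowledge about each channel. For bounded observations with known means, a vanishing bonus gives the factor $1-\rho^2$ in finite time.

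We do not know whether \eqref{eq:free} holds without the bonus. Our optimality results do not cover nonconvex models, such as the parametric Gaussian family, or constraints that link different channels. We have not evaluated the algorithms on a physical-layer simulation.

\appendices

\section{Duality}
\label{app:dual}

Let $\cC$ be a moment class and $m<\bar\mu$. Put $f=(1,\phi,x)$, and let $\mathcal H$ be the space of functions on $\cZ$ spanned by the coordinates of $f$. Define
\[
\Gamma_m=\{h\in\mathcal H:\ h\ge0,\ Qh\le1\text{ for all }Q\in\cC_m\},\qquad\kappa(P,m)=\inf_{Q\in\cC_m}\KL(P,Q).
\]
Jensen's inequality gives $P\log h-\KL(P,Q)\le\log Qh$. Hence
\begin{equation}
\label{eq:weak}
P\log h\le\kappa(P,m)\qquad(P\in\cC,\ h\in\Gamma_m).
\end{equation}

\begin{lem}
\label{lem:dual}
\begin{itemize}
\item[(i)] $\Gamma_m$ is compact and convex, and contains the constants $0$ and $1$.
\item[(ii)] If $h\in\Gamma_m$ and $(q,m')\in S$, then $\sum_jq_jh(z_j)\le1+(m-m')_+/(\bar\mu-m)$.
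\item[(iii)] If $g\in B_{\ge m}^\#$, some $h\in\Gamma_m$ has $h(z_j)\ge g_j$ for all $j$.
\item[(iv)] If $P\in\cC$, some $h\in\Gamma_m$ has $P\log h=\kappa(P,m)$ and $P(1/h)\le1$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $P\in\cC$. Choose $y_1,\dots,y_k\in\cZ$ such that the $f(y_l)$ form a basis of $\mathcal V=\operatorname{span}f(\cZ)$. By (A1) and $m<\bar\mu$, a suitable mixture gives $Q_0\in\cC_m$ and $\eta_0>0$ with $Q_0\ge\eta_0(P+\sum_l\delta_{y_l})$.

(i) The set is closed and convex and contains $0$ and $1$. An element is determined by its values at the $y_l$, and these lie in $[0,1/\eta_0]$.

(ii) Let $Q,R\in\cC$ with $\mu(Q)<m<\mu(R)$. Their mixture of mean $m$ lies in $\cC_m$. Since $h\ge0$, this gives $Qh\le1+(m-\mu(Q))/(\mu(R)-m)$. Let $\mu(R)\to\bar\mu$. Then $Qh\le1+(m-\mu(Q))_+/(\bar\mu-m)$ on all of $\cC$. Now use $\sum_jq_jh(z_j)\le Qh$ for $Q\ge\sum_jq_j\delta_{z_j}$, and pass to the closure.

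For the last two parts, let $\mathfrak M$ be the cone of finite nonnegative measures that integrate $f$. Let $\Phi:\mathfrak M\to(-\infty,\infty]$ be convex, finite at every $Q\ge\eta_0P$, and at least $a\in\R$ on $\cC_m$. The function
\[
\Psi(y)=\inf\{\Phi(Q):\ Q\in\mathfrak M,\ Q'\in\cC_m,\ Qf-Q'f=y\}
\]
is convex on $\mathcal V$. We have $\Psi(0)\ge a$, because $Qf=Q'f$ forces $Q\in\cC_m$. Perturbing the atoms of $Q_0$ shows that $\Psi<\infty$ near $0$. So $\Psi$ has a subgradient at $0$, which yields $h_0\in\mathcal H$ with
\begin{equation}
\label{eq:mult}
\Phi(Q)+Qh_0\ge a+s\quad\text{for all }Q\in\mathfrak M,\qquad s=\sup_{Q'\in\cC_m}Q'h_0<\infty.
\end{equation}

(iii) Let $\tilde g(z)=\max\{g_j:z_j=z\}$, with $\tilde g=0$ off the sample. For $Q\in\cC_m$, assign the mass of each sample point to one index that attains this maximum. This gives $q\in B_{\ge m}$ with $Q\tilde g=\langle g,q\rangle\le1$. Apply \eqref{eq:mult} with $\Phi(Q)=-Q\tilde g$ and $a=-1$. Taking $Q=0$ gives $s\le1$. Taking $Q=t\delta_z$ with $t\to\infty$ gives $h_0\ge\tilde g$.

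(iv) Apply \eqref{eq:mult} with $a=\kappa(P,m)$ and $\Phi(Q)=P\log(dP/dQ)$, which is $+\infty$ unless $P\ll Q$. Since $\Phi(P+t\delta_z)\le0$, letting $t\to\infty$ gives $h_0\ge0$. Taking $dQ=dP/(h_0+\eta)$ and letting $\eta\downarrow0$ gives $P\log h_0\ge a+s-1$. Hence $s\ge\eta_0Ph_0>0$, and $h=h_0/s\in\Gamma_m$ satisfies
\[
P\log h\ge a+s-1-\log s\ge a.
\]
Equality holds by \eqref{eq:weak}. Applying \eqref{eq:weak} to $(1-\eta)h+\eta$ gives $P[\eta^{-1}\log(1+\eta(1/h-1))]\le0$. Fatou's lemma, as $\eta\downarrow0$, gives $P(1/h)\le1$.
\end{proof}

By (ii), (iii) and separation, $B_{\ge m}=\{q\ge0:\sum_jq_jh(z_j)\le1\text{ for all }h\in\Gamma_m\}$. With (i), this makes $\theta\ge m$ a closed condition on $(D,f(z_1),\dots,f(z_n))$. In particular the index is measurable.

\section{Proofs of Propositions~\ref{prop:vol} and \ref{prop:tail}}
\label{app:vol}

We use four classical facts about a convex body $U\subset\R^N$ and its polar $U^\circ$.
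\begin{itemize}
\item \emph{Blaschke--Santal\'o} \cite{Sch}. If $U=-U$, then $\vol(U)\vol(U^\circ)$ is at most the squared volume of the Euclidean unit ball.
\item \emph{Saint-Raymond} \cite{SR}. If $U$ is symmetric in every coordinate hyperplane, then $\vol(U)\vol(U^\circ)\ge4^N/N!$.
\item \emph{Rogers--Shephard} \cite{RS}. For a subspace $E$ of dimension $k$, $\vol_k(U\cap E)\,\vol_{N-k}(\mathrm{proj}_{E^\perp}U)\le\binom Nk\vol(U)$.
\item \emph{Brunn--Minkowski} \cite{Sch}. The volume of parallel hyperplane sections of a convex set is a log-concave function of their position.
\end{itemize}
We also use a first-order condition. Let $A\subset\R^n_+$ be compact and convex, with $L(A)>0$ attained at $q$. Then
\begin{equation}
\label{eq:foc}
a=(1/(nq_j))_j\in A^\#,\qquad\prod_ja_j=1/L(A).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:vol}]
Let $A=B_{\ge m}$. Let $\pi_m$ be the uniform law on $\Gamma_m$ within its linear span, whose dimension is $k\le d+2$.

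By \eqref{eq:foc}, $A$ lies in the simplex $\{q\ge0:\langle a,q\rangle\le1\}$, on which $v$ takes the value $L(A)$. This is the first inequality.

Reflect $A$ in the coordinate hyperplanes. The polar of the resulting body meets $\R^n_+$ in $A^\#$, so Saint-Raymond's inequality gives $1/v(A)\le\vol(A^\#)$. Consider the convex body
\[
U=\{(h,y):\ h\in\Gamma_m,\ 0\le y_j\le h(z_j)\text{ for all }j\}
\]
of dimension $k+n$. Its section at $y=0$ is $\Gamma_m$. Its projection on the $y$-coordinates contains $A^\#$, by Lemma~\ref{lem:dual}(iii). Its volume is $\vol_k(\Gamma_m)\int\prod_jh(z_j)\,\pi_m(dh)$. The Rogers--Shephard inequality and $\binom{n+k}k\le c_n$ give the second inequality.

For $h\in\Gamma_m$ and $q\in A$, Lemma~\ref{lem:dual}(ii) and the AM--GM inequality give $\prod_jnq_jh(z_j)\le1$. This is the third inequality. The bound on the expectation follows from Fubini's theorem.
\end{proof}

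\begin{proof}[Proof of Proposition~\ref{prop:tail}]
For compact $A\subset\R^n_+$ define the lift
\[
\widetilde A=\{\xi\in\mathbb C^n:(|\xi_1|^2,\dots,|\xi_n|^2)\in A\}\subset\R^{2n}.
\]
In polar coordinates, $\vol(\widetilde A)=\pi^n\vol(A)$. The unit ball of $\R^{2n}$ has volume $\pi^n/n!$. So $v(A)$ is the volume of $\widetilde A$ divided by that of the ball.

(a) We may assume that all $a_j>0$. Put $A_1=G\cdot A$ and $A_2=\{a\}\cdot B$. The set $A_2$ is convex, closed under decreasing the coordinates, and has nonempty interior. So $\widetilde{A_2}$ is a symmetric convex body. Take $\xi\in\widetilde{A_1}$ and $\xi'\in\widetilde{A_2}$. Write $|\xi_j|^2=g_jq_j$ and $|\xi'_j|^2=a_jq'_j$, with $g\in G$, $q\in A$ and $q'\in B$. Exchanging the partners and using Cauchy--Schwarz,
\[
\sum_j|\xi_j||\xi_j'|=\sum_j\sqrt{g_jq'_j}\,\sqrt{a_jq_j}\le\sqrt{\langle g,q'\rangle\langle a,q\rangle}\le1.
\]
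Thus $\widetilde{A_1}$ lies in the polar of $\widetilde{A_2}$. The Blaschke--Santal\'o inequality gives $v(A_1)v(A_2)\le1$, and $v(A_2)=v(B)\prod_ja_j$.

For the second assertion, use \eqref{eq:foc} and $1/v(B)\le c_n/L(B)$. If $L(A)=0$, then $G\cdot A$ lies in the coordinate hyperplanes and has volume zero.

(b) The upper bound follows from (a) and \eqref{eq:level}. By \eqref{eq:foc}, some $g\in G$ has $\prod_jg_j=1/L(B)$. Hence
\[
p_n(m)\ge v(\{g\}\cdot B_{\ge m})=v(B_{\ge m})/L(B).
\]
The two lower bounds follow from $L(B)\le1$ and Proposition~\ref{prop:vol}.

(c) The set of $(\xi,m,g,q,m')$ with $(q,m')\in S$, $m\le m'$, $g\in G$ and $|\xi_j|\le\sqrt{g_jq_j}$ is convex, since the geometric mean is concave. So is its projection on $(\xi,m)$. The section of this projection at $m$ is the lift of $\{\theta\ge m\}$. Apply the Brunn--Minkowski theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
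\label{app:main}

We realize the observations as independent i.i.d.\ streams, one per arm, and let arm $1$ be optimal. Let $p_{i,n}(m)$ be the probability that the index of arm $i$ is at least $m$, given its first $n$ observations. Define
\[
M(m)=\sum_{n\ge0}\E\Big[\frac1{p_{1,n}(m)}-1\Big],\qquad F_i(u,m)=\sum_{n\ge0}\E\min\{1,u\,p_{i,n}(m)\}.
\]
The next lemma applies to all our algorithms. It uses only that the indices are drawn independently, each from a law determined by the observations of its own arm. Its first bound is the argument of Agrawal and Goyal \cite{AG}. The second lets us pay only the logarithm of $M(m)$.

\begin{lem}
\label{lem:dec}
For $i\ne1$ and $m_0\le m$ with $M(m)<\infty$,
\begin{align}
\E[N_i(T)]&\le F_i(T,m)+M(m),\label{eq:dec1}\\
\E[N_i(T)]&\le F_i(T,m)+F_i(1+M(m),m_0)+M(m_0).\label{eq:dec2}
\end{align}
\end{lem}

\begin{proof}
Condition on all the streams. Call a round \emph{$m$-low} if all indices are below $m$. Given the past, suppose that arm $1$ has $n$ observations and that the other indices are all below $m$ with probability $\alpha$. The round is then $m$-low with probability $(1-p_{1,n}(m))\alpha$, and arm $1$ is played with probability at least $p_{1,n}(m)\alpha$. The $(n+1)$th play of arm $1$ occurs at most once. So the expected number of $m$-low rounds is at most
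\[
Y=\sum_{n\ge0}\big(1/p_{1,n}(m)-1\big).
\]

The $(n+1)$th play of arm $i$ occurs by time $T$ with index at least $m$ with probability at most $\min\{1,Tp_{i,n}(m)\}$. Every other play of arm $i$ occurs in an $m$-low round. This proves \eqref{eq:dec1}.

For \eqref{eq:dec2}, plays with index below $m_0$ contribute at most $M(m_0)$. Let $y_n$ be the probability that the $(n+1)$th play of arm $i$ occurs with index in $[m_0,m)$. Consider a round in which arm $i$ has $n$ observations and the other indices are all below $m$ with probability $\alpha$. Such a play has probability at most $p_{i,n}(m_0)\alpha$, and the round is $m$-low with probability at least $(1-p_{i,n}(m_0))\alpha$. Summing over rounds gives
\[
(1-p_{i,n}(m_0))\,y_n\le p_{i,n}(m_0)\,Y.
\]
Hence $y_n\le\min\{1,(1+Y)p_{i,n}(m_0)\}$. The variable $Y$ is independent of the stream of arm $i$ and has mean $M(m)$. Jensen's inequality completes the proof.
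\end{proof}

For an i.i.d.\ sample from $P\in\cC$, write $V_n=1/v(B)$, with $V_0=1$. Propositions~\ref{prop:vol} and \ref{prop:tail}(b) give
\begin{equation}
\label{eq:inv}
\E[V_n]\le c_n,\qquad\E[1/p_n(\mu(P))]\le c_n.
\end{equation}
For the second bound, let $m\uparrow\mu(P)$ and use that $p_n$ is left-continuous. Next let $h\ge0$, $u>0$ and $0<a\le1$. From $\min\{1,y\}\le y^{a/(1+a)}$ and H\"older's inequality,
\begin{equation}
\label{eq:holder}
\E\min\Big\{1,\frac{uV_n}{\prod_{j\le n}h(Z_j)}\Big\}\le(uc_n)^{a/(1+a)}\,(Ph^{-a})^{n/(1+a)}.
\end{equation}

\begin{lem}
\label{lem:opt}
Let $P\in\cC$ have mean $\mu$, and let $0<\eps\le1$. Choose $A\ge1$ with $Q(|x|-A)_+\le\eps/4$ for all $Q\in\cC$. Then
\[
\E\big[1/p_n(\mu-\eps)-1\big]\le c_n\exp\big(-n\,(\eps/(12A))^3\big).
\]
\end{lem}

\begin{proof}
Put $m=\mu-\eps$. All means in $\cC$ have absolute value at most $A+1/4$. Let $\tilde x$ be $x$ clipped to $[-A,A]$, and let $y=\tilde x-\mu+3\eps/4$. Then $|y|\le3A$, $Py\ge\eps/2$, and $Qy\le\mu(Q)-m$ on $\cC$.

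Take $h=1+\lambda y$ with $\lambda=\eps/(72A^2)$. Then $h\ge1/2$, and $\sum_jq_jh(z_j)\le1+\lambda(m'-m)$ for $(q,m')\in S$. So $(h(z_j))_j\in B_{\le m}^\#$. Moreover,
\[
P(1/h)\le1-\lambda\eps/2+18\lambda^2A^2=1-\eps^2/(288A^2).
\]
By \eqref{eq:level}, Proposition~\ref{prop:tail}(a), and \eqref{eq:holder} with $a=1$,
\[
\E[1-p_n(m)]\le\sqrt{c_n}\,\exp\big(-n\eps^2/(576A^2)\big).
\]
Since $p_n(\mu-3A)=1$, log-concavity gives $p_n(m)\ge p_n(\mu)^{1-\tau}$ with $\tau=\eps/(3A)$. H\"older's inequality and \eqref{eq:inv} now give
\[
\E\Big[\frac{1-p_n(m)}{p_n(m)}\Big]\le c_n^{1-\tau}\big(\E[1-p_n(m)]\big)^\tau\le c_n\exp\big(-n\eps^3/(1728A^3)\big).\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:sub}
Let $\cC_i$ be a moment class of order $d$, and let $\mu_i<m<\bar\mu_i$. Put $\kappa^\eps=\kappa(P_i,m)-\log(1+\eps/(\bar\mu_i-m))$. There is $\eps_0\in(0,1]$ with $\kappa^{\eps_0}>0$ such that, uniformly in $0<\eps\le\eps_0$ and $u\ge3$,
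\[
F_i(u,m-\eps)\le\frac{\log u+(d+3)\log\log u}{\kappa^\eps}+O(1).
\]
\end{lem}

\begin{proof}
Write $P=P_i$. Take $h$ from Lemma~\ref{lem:dual}(iv) and set $h_\eps=h/(1+\eps/(\bar\mu_i-m))$, so that $P\log h_\eps=\kappa^\eps$. By Lemma~\ref{lem:dual}(ii) and Proposition~\ref{prop:tail}(a),
\begin{equation}
\label{eq:sub}
p_{i,n}(m-\eps)\le V_n\exp(-\Lambda_n),\qquad\Lambda_n=\sum_{j\le n}\log h_\eps(Z_j).
\end{equation}
We have $P(1/h)\le1$, and $h$ is not almost surely $1$ because $\kappa(P,m)>0$. So $Ph^{-1/2}<1$ by Jensen's inequality. Choose $\eps_0$ with $\varrho=Ph_{\eps_0}^{-1/2}<1$. For $\eps\le\eps_0$ we then have $Ph_\eps^{-1/2}\le\varrho$ and $\kappa^\eps\ge2\log(1/\varrho)$.

Let $N=\lceil\log u/\log(1/\varrho)\rceil$. By \eqref{eq:holder} with $a=1/2$, the terms of $F_i$ with $n\ge N$ sum to at most $\sum_n(c_n\varrho^n)^{1/3}=O(1)$.

Put $y=\log(uNc_N)=\log u+(d+3)\log\log u+O(1)$. For $n<N$,
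\[
\min\{1,uV_n\exp(-\Lambda_n)\}\le\one\{\Lambda_n\le y\}+V_n/(Nc_N).
\]
The last terms have total expectation at most $1$. By Wald's identity and Lorden's bound on the overshoot \cite{Lorden}, the walk $\Lambda_n$ first exceeds $y$ after an expected time of at most $y/\kappa^\eps+P(\log h_\eps)_+^2/(\kappa^\eps)^2$. The second term is $O(1)$ because $Ph<\infty$. The expected number of later visits to $(-\infty,y]$ is at most $\sum_n\Pb\{\Lambda_n\le0\}\le\sum_n\varrho^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The moment bound allows $A=O(\eps^{-1/(r-1)})$ in Lemma~\ref{lem:opt}. For $\eta>0$,
\[
\sum_{n\ge0}c_n\exp(-n\eta)=(1-\exp(-\eta))^{-(d+3)}\le(1+1/\eta)^{d+3}.
\]
So $M(\mu^\star-\eps)$ is bounded by a polynomial in $1/\eps$. Take $\eps_0$ from Lemma~\ref{lem:sub} at level $\mu^\star$. For large $T$, apply \eqref{eq:dec2} with $m=\mu^\star-1/\log T$ and $m_0=\mu^\star-\eps_0$. By Lemma~\ref{lem:sub}, the first term is at most $\log T/\kappa_i+O(\log\log T)$. The second is $O(\log(3+M(m)))=O(\log\log T)$. The third is a constant.
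\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}
\label{app:gen}

At sample size $n$, the estimates \eqref{eq:inv} and \eqref{eq:holder} and Lemma~\ref{lem:opt} hold with $c_n=\binom{n+d_n+2}n=\exp(o(n))$. In Lemma~\ref{lem:opt} choose $A$ for $\cC_1^{(1)}$, so that it works for every $n$. Then $M(\mu^\star-\eps)<\infty$ for every $\eps\in(0,1]$.

Let $\kappa^{(d)}$ be the constant of arm $i$ computed for $\cC_i^{(d)}$. It is nondecreasing in $d$ and at most $\kappa_i$. Choose $Q_d\in\cC_i^{(d)}$ with $\mu(Q_d)\ge\mu^\star$ and $\KL(P_i,Q_d)\le\kappa^{(d)}+1/d$. By tightness, a subsequence converges weakly to a law $Q$. The continuous constraints give $Q\in\cC_i$, and uniform integrability gives $\mu(Q)\ge\mu^\star$. Since relative entropy is weakly lower semicontinuous, $\kappa^{(d)}\uparrow\kappa_i$.

Fix $0<\kappa'<\kappa_i$, and then $d$ with $\kappa^{(d)}>\kappa'$. Construct $h_\eps$ as in Lemma~\ref{lem:sub}, for the class $\cC_i^{(d)}$ and the level $\mu^\star$, with $\eps$ so small that $P_i\log h_\eps>\kappa'$. Both $h_\eps$ and $1/h_\eps$ are integrable, so $-a^{-1}\log P_ih_\eps^{-a}\to P_i\log h_\eps$ as $a\downarrow0$. Choose $a\in(0,1]$ with $P_ih_\eps^{-a}\le\exp(-a\kappa')$.

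Once $d_n\ge d$, the set $S$ for $\cC_i^{(d_n)}$ is contained in that for $\cC_i^{(d)}$, so \eqref{eq:sub} holds with $m=\mu^\star$. By \eqref{eq:holder},
\[
F_i(T,\mu^\star-\eps)\le O(1)+\sum_n\min\big\{1,(Tc_n\exp(-n\kappa'))^{a/(1+a)}\big\}\le(1+o(1))\frac{\log T}{\kappa'}.
\]
Apply \eqref{eq:dec1} and let $\kappa'\uparrow\kappa_i$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

We keep the symbols $p_n$ and $F_i$ for the index without bonus. The index of TSwSI$^+$ has tail $p_n^+(m)=p_n(m-|J_n|)$.

\emph{The optimal arm.} Write $J_n=[m_-,m_+]$ for $n\ge1$. By \eqref{eq:level} and Proposition~\ref{prop:tail}(a), we have $p_n(u)\le c_n^{-2}$ for $u>m_+$, and $p_n(m_-)\ge1-c_n^{-2}$. If $\mu^\star\le m_+$, it follows that $p_n^+(\mu^\star)\ge1-c_n^{-2}$. Otherwise, log-concavity gives, for $m_+<u\le\mu^\star$,
\[
p_n(u)\,p_n(\mu^\star-u+m_-)\ge p_n(\mu^\star)\,p_n(m_-).
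\]
Let $u\downarrow m_+$. By left-continuity, $p_n^+(\mu^\star)\ge c_n^2(1-c_n^{-2})p_n(\mu^\star)$. Combining the two cases with \eqref{eq:inv},
\[
\E\Big[\frac1{p_n^+(\mu^\star)}-1\Big]\le\frac{1+c_n^{-2}\,\E[1/p_n(\mu^\star)]}{1-c_n^{-2}}-1\le\frac1{c_n-1}\le\frac2{n(n+3)}.
\]
These terms sum to less than $2$, and the term for $n=0$ vanishes. Apply \eqref{eq:dec1} to TSwSI$^+$ with $m=\mu^\star$. For $0<\gamma<\Delta_i/2$ this yields
\begin{equation}
\label{eq:plus}
\E[N_i(T)]\le2+F_i(T,\mu^\star-2\gamma)+\sum_{n\ge1}\Pb\{J_n\not\subset(\mu_i-\gamma,\mu_i+\gamma)\},
\end{equation}
where $J_n$ now belongs to arm $i$.

\emph{A suboptimal arm.} Drop the subscript $i$. On $\cC$ we have $Qe=\mu(Q)-\mu$. Since $\bar\mu=1$, this gives $b\ge\Delta$ and $H\ge3$. For $0<\delta<b$ set
\[
\lambda=\frac\delta{2s^2+b\delta},\qquad h^\pm=\frac{1\mp\lambda e}{1-\lambda\delta}\ge0,\qquad k(\delta)=\frac{\lambda\delta}2=\frac{\delta^2}{4s^2+2b\delta}.
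\]
Then $\sum_jq_jh^\pm(z_j)\le1$ whenever $(q,m)\in S$ and $\pm(m-\mu)\ge\delta$. For $s>0$, the bound $1/(1-y)\le1+y+y^2/(1-\lambda b)$, valid for $y\le\lambda b$, gives
\[
P(1/h^\pm)\le(1-\lambda\delta)(1+\lambda\delta/2)\le\exp(-k(\delta)).
\]
For $s=0$ this holds because $e=0$ almost surely. By Proposition~\ref{prop:tail}(a) and \eqref{eq:holder},
\begin{equation}
\label{eq:A}
\E\min\{1,Tp_n(\mu+\delta)\}\le\big(Tc_n\exp(-nk(\delta))\big)^{1/2}.
\end{equation}

Now take $\delta=\gamma$. Suppose that $J_n$ contains a point $m$ with $\pm(m-\mu)\ge\gamma$, witnessed by $q$. By the AM--GM inequality and Proposition~\ref{prop:vol},
\[
\prod_jh^\pm(z_j)\le\prod_j(nq_j)^{-1}\le c_n^3/L(B)\le c_n^3V_n.
\]
So \eqref{eq:holder} with $u=c_n^3$ gives
\begin{equation}
\label{eq:B}
\Pb\{J_n\not\subset(\mu-\gamma,\mu+\gamma)\}\le2\big(c_n^4\exp(-nk(\gamma))\big)^{1/2}.
\end{equation}

\emph{Summation.} A binomial probability is at most one, so $c_n\le(1+1/\eta)^{d+2}\exp(\eta n)$ for all $\eta>0$. Comparison with an integral gives $\sum_{n\ge1}\min\{1,(u\exp(-nk))^{1/2}\}\le(\log u+2)/k$ for $u\ge1$ and $k>0$.

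Choose $\gamma=\Delta/8$. Then $k(\Delta-2\gamma)=9/(8H)$ and $k(\gamma)\ge1/(32H)$. Use $\eta=1/(8H)$ in \eqref{eq:A} and $\eta=1/(256H)$ in \eqref{eq:B}. Then \eqref{eq:plus} becomes
\[
\E[N_i(T)]\le3+H\big(\log T+(d+2)\log(1+8H)+2\big)+128H\big(4(d+2)\log(1+256H)+2\big).
\]
As $H\ge3$, this proves \eqref{eq:finite}.

By \eqref{eq:finite} when $H_i\le T$, and by $N_i(T)\le T$ otherwise, $\E[N_i(T)]\le\ell H_i$, where $\ell$ is a universal multiple of $(d+1)\log T$. Considering the larger of the two terms in $H_i$ gives
\[
\Delta_i\E[N_i(T)]\le4s_i\sqrt{\ell\,\E[N_i(T)]}+6\ell b_i.
\]
Sum over $i$ and apply Cauchy--Schwarz to obtain \eqref{eq:free}.

Finally, let $\mu^\star<1$. By \eqref{eq:B}, the series in \eqref{eq:plus} converges for each fixed $\gamma$. For small $\gamma$, Lemma~\ref{lem:sub} at level $\mu^\star$ gives $\limsup_T\E[N_i(T)]/\log T\le1/\kappa^{2\gamma}$. Let $\gamma\downarrow0$.\hfill$\square$

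\section{Proof of Proposition~\ref{prop:lin}}
\label{app:lin}

For small $\delta>0$, let $w_-=-3(1-\delta)/(2\delta)$ and $w_+=2$. On both arms let $W$ take the values $1$, $2$ and $w_-$ with probabilities $(1-\delta)/2$, $(1-\delta)/2$ and $\delta$. Then $\omega=0$. Arm $1$ has $X=3/4$, and arm $2$ has $X=\one\{W=1\}$.

With or without the constraint on $W$, data processing gives $\kappa_2\ge\mathrm{kl}(1/2,3/4)=\frac12\log\frac43>\frac17$. Theorem~\ref{thm:main} proves the claim about TSwSI.

The index of the linear rule is a continuous function of the weights wherever the weighted variance of $W$ is positive. Let $Q$ give the three atoms of $P_2$ the masses $(1-\delta^3)/2$, $(1-\delta^3)/2$ and $\delta^3$. As $\delta\to0$, its first and second moments tend to those of the uniform law on $\{(1,1),(0,2)\}$, whose regression line is $x=2-w$. So for small $\delta$ the index exceeds $7/8$ on a neighborhood of $Q$, among laws on the three atoms and the two fictitious points. Also
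\[
\KL(P_2,Q)=\mathrm{kl}(\delta,\delta^3)<k_0:=2\delta\log(1/\delta).
\]

If the three atoms have been observed $n_1,n_2,n_3\ge1$ times, the aggregated weights are Dirichlet$(n_1,n_2,n_3,1,1)$. Apply Stirling's formula to this density on a small neighborhood of $Q$, and use the strong law of large numbers. Almost surely, $p_{2,n}(7/8)\ge\exp(-nk_0)$ for all large $n$. For each $n$ this probability is positive, because weights concentrated near the uniform law on the fictitious points give an index near $1$. Hence $p_{2,n}(7/8)\ge c\exp(-nk_0)$ for all $n$, with a random $c>0$. The index of arm $1$ concentrates at $3/4$. So almost surely there is $n_0$ with $p_{1,n}(7/8)\le1/2$ for $n\ge n_0$.

Condition on the streams. The expected wait between the $n$th and $(n+1)$th plays of arm $2$ is at most $n_0+2\exp(nk_0)/c$. The expected time of its $n$th play is therefore $O(\exp(nk_0))$. By Markov's inequality, for each $\eps>0$ the conditional probability that $N_2(T)\ge(1-\eps)\log T/k_0$ tends to one. Fatou's lemma gives $\liminf_T\E[N_2(T)]/\log T\ge1/k_0$, which exceeds $A$ for small $\delta$.\hfill$\square$

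\end{document}
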